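\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Pts}{\mathcal{P}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\ve}{\mathbf{e}}

\title{Kernel Ridgeless Regression with Untrained Asymmetric Kernels:\\
Benign Overfitting and Sharp Rates in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally adaptive bandwidth (LAB) RBF kernels give each support point a Gaussian with its own bandwidth. The generalization of ridgeless regression with these kernels has been attributed to training the bandwidths and to keeping the support set small. This paper studies what can be achieved with neither. We interpolate all $N$ noisy labels, using bandwidths chosen before any label is seen. We show that such an interpolant can be consistent in every fixed dimension $d$. For $d\ge2$ and $s$-H\"older regression functions, we construct bandwidths with excess risk $N^{-2s/(4s+d)}$, up to logarithms, and with a polynomially conditioned kernel matrix. We prove a matching lower bound for all label-free bandwidths whose kernel matrix has condition number at most $\exp(N^{o(1)})$. Within this class, the optimal exponent is $1/2$ for every nonzero smooth target. The construction uses the asymmetry of the kernel to arrange thin Gaussians in trees, along which the interpolation equations average the noise.
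\end{abstract}

\section{Introduction}

Kernel interpolation is one of the simplest models in which to ask whether a learner can fit noise exactly and still generalize. In high dimension it can \citep{liang2020}. In fixed dimension, interpolation with standard kernels is inconsistent in the settings that have been analyzed, and tuning a global bandwidth does not repair it \citep{rakhlin2019,buchholz2022,beaglehole2023}.

\citet{he2024} responded by giving each support point $x_i$ its own bandwidth vector $\theta_i\in\mathbb R_+^d$. Their LAB RBF kernel is
\begin{equation}\label{eq:lab}
\mathcal K_\Theta(x,x_i)=\exp\{-\|\theta_i\odot(x-x_i)\|_2^2\},
\end{equation}
where $\odot$ is the coordinatewise product. This kernel is asymmetric. Their algorithm interpolates a small support set and trains the bandwidths on the remaining labels. They relate it to an $\ell_0$-penalized model, for which they state the rate $N^{-\beta/4+\xi}$, where $\beta\le1$ measures the regularity of the target and $\xi>0$ is arbitrarily small. In their account, approximation comes from the trained bandwidths, and generalization comes from the sparsity of the support set.

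We ask how much of this is needed. Let all $N$ observations be support data, and let the bandwidths depend on the inputs only. The estimator is then a linear interpolant with one Gaussian and one fitted coefficient per observation. One might expect it to fail, since a narrow Gaussian predicts nothing away from its center and a wide one spreads the noise of its label. Our results are as follows.

\begin{enumerate}
\item \textbf{A construction.} For $d\ge2$, suitable label-free bandwidths give excess risk $N^{-2s/(4s+d)}$, up to logarithms, on the $s$-H\"older ball (Theorem~\ref{thm:upper}). Under the regularity assumption of \citet{he2024} they give $N^{-1/2+\xi}$, whatever the value of $\beta$ (Corollary~\ref{cor:smooth}). Consistency is possible for every $d\ge1$, even with scalar bandwidths (Theorem~\ref{thm:scalar}).
\item \textbf{A matching lower bound.} No label-free bandwidths improve these exponents, unless the condition number of the kernel matrix exceeds $\exp(N^c)$ for some $c>0$ (Theorem~\ref{thm:lower}). The barrier $N^{-1/2}$ applies to each individual nonzero target.
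\end{enumerate}

Both results come from one trade-off. A thin Gaussian can reach a second data point without being reached by that point's Gaussian. Trees of such one-way links make the interpolation equations average many labels. However, each label that takes part costs about $1/N$ in variance. Averaging $m$ labels therefore leaves an error of order $1/m+m/N$.

Section~\ref{sec:model} defines the estimator, and Section~\ref{sec:interp} explains the averaging mechanism. Section~\ref{sec:analysis} states and proves the main results. Section~\ref{sec:related} discusses related works, and Section~\ref{sec:conclusion} concludes.

\section{Kernel Ridgeless Regression with Label-Free LAB RBF Kernels}\label{sec:model}

Let $\X=[0,1]^d$, and write $x(k)$ for the $k$-th coordinate of $x$. All boxes are axis-parallel, and $|B|$ denotes volume. The symbol $\|\cdot\|$ denotes the $L^2(\X,dx)$ norm of a function, the Euclidean norm of a vector, or the spectral norm of a matrix. Throughout,
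\[
A=\lceil\log N\rceil .
\]
A quantity is \emph{negligible} if it is $O(N^{-r})$ for every $r$, uniformly in the other variables.

We observe independent pairs $(x_i,y_i)$, $1\le i\le N$, where $x_i\sim\rho_X$ and $y_i=f_\rho(x_i)+\epsilon_i$. Given $x_i$, the noise has mean zero and variance $\sigma^2(x_i)$. For bandwidths $\Theta=(\theta_1,\dots,\theta_N)$, we call $g_i=\mathcal K_\Theta(\cdot,x_i)$ the \emph{atom} of $x_i$, and we put $[\vK_\Theta]_{ij}=g_j(x_i)$. When this matrix is invertible, the ridgeless estimator is
\[
f_{\mathcal Z,\Theta}=\sum_{j=1}^N(\vK_\Theta^{-1}\vY)_j\,g_j=\sum_{i=1}^Ny_iu_i,
\qquad u_i=\sum_{j=1}^N[\vK_\Theta^{-1}]_{ji}\,g_j .
\]
It fits every label exactly. We write $I_\Theta f=\sum_if(x_i)u_i$.

Bandwidths are \emph{label-free} if they depend only on $x_1,\dots,x_N$. The excess risk, averaged over the noise, is then
\begin{equation}\label{eq:risk}
\Risk(\Theta,f_\rho)=\|I_\Theta f_\rho-f_\rho\|^2_{L^2(\rho_X)}+\sum_{i=1}^N\sigma^2(x_i)\|u_i\|^2_{L^2(\rho_X)} .
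\end{equation}

\section{Theoretical Interpretation}\label{sec:interp}

\subsection{One-Way Links: Interpolation as Averaging}

Fix $\kappa=2^{-1/4}$.

\begin{definition}\label{def:link}
Let $p$ and $p^-$ be distinct points of a finite set $\Pts\subset\mathbb R^d$, and let $b\in(0,\infty)^d$. We say that $p$ is \emph{linked} to $p^-$ in $\Pts$, with \emph{shape} $b$, if $|p^-(k)-p(k)|\le b_k$ for all $k$, and every $q\in\Pts\setminus\{p,p^-\}$ has $|q(k)-p(k)|>Ab_k$ for some $k$.
\end{definition}

We give a linked point $p$ the bandwidth $\theta(k)=\lambda/b_k$, where $\lambda$ is chosen so that its atom satisfies $g_p(p^-)=\kappa$. Then $\lambda^2\ge\log(1/\kappa)/d$, and so
\begin{equation}\label{eq:decay}
g_p(x)\le\kappa^{\frac1d\sum_k(x(k)-p(k))^2/b_k^2}.
\end{equation}
Thus $g_p$ equals $1$ at $p$, equals $\kappa$ at $p^-$, and is negligible on the rest of $\Pts$.

Consider a tree of inputs with root $\zeta$, in which every other vertex $p$ is linked to its parent $p^-$. Let $F$ be the contribution of the wide atoms, which will include the atom of $\zeta$. Without the negligible terms, the interpolation equations on the tree are
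\begin{equation}\label{eq:treeeq}
y_p-F(p)=\alpha_p\mathbf 1\{p\ne\zeta\}+\kappa\sum_{q:\,q^-=p}\alpha_q .
\end{equation}
Put $w_p=(-\kappa)^{\mathrm{depth}(p)}$, and write $q\succeq p$ if $q$ is $p$ or a descendant of $p$. Solving from the leaves upward shows that \eqref{eq:treeeq} is equivalent to
\begin{equation}\label{eq:solved}
\alpha_p=\sum_{q\succeq p}\frac{w_q}{w_p}\,(y_q-F(q))\quad(p\ne\zeta),
\qquad\qquad \sum_pw_p\,(y_p-F(p))=0 .
\end{equation}
So $F$ does not have to match the label of $\zeta$. It has to match a weighted average of all labels in the tree.

We use the following tree $\mathcal T_L$, for $L\ge1$. It starts with a path through the \emph{anchor} $\zeta$, a \emph{connector} $r$, an \emph{outlet} $o$ and a \emph{hub} $H_\emptyset$. For each word $\omega$ over $\{1,2\}$ of length $|\omega|<L$, the hub $H_\omega$ has two children, the \emph{relays} $R_{\omega1}$ and $R_{\omega2}$. The only child of $R_{\omega i}$ is the hub $H_{\omega i}$. The \emph{level} of $H_\omega$ and $R_\omega$ is $|\omega|$.

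\begin{lemma}\label{lem:weights}
Let $W=\sum_{p\in\mathcal T_L}w_p$. With absolute constants $c,C>0$,
\[
W\ge c\,2^{L/2},\qquad\sum_p|w_p|\le CW,\qquad\sum_pw_p^2\le CL .
\]
If $p$ has level $l$, then $\sum_{q\succeq p}|w_q/w_p|\le C2^{(L-l)/2}$ and $\sum_{q\succeq p}(w_q/w_p)^2\le CL$.
\end{lemma}

\begin{proof}
Relays and hubs of level $l$ have depths $2l+2$ and $2l+3$. Since $2\kappa^2=\sqrt2$,
\[
W=(1-\kappa)\Big(1+\kappa^2\sum_{l=0}^L2^{l/2}\Big).
\]
Any vertex $p$ has at most $2^{\lceil i/2\rceil}$ descendants $q$ at distance $i$, and each has $|w_q/w_p|=2^{-i/4}$. Sum over $i\le2L+3$ for the anchor, and over $i\le2(L-l)+1$ for a vertex of level $l$.
\end{proof}

\subsection{Layout of the Tree}

The next lemma realizes the links in the plane with shapes of small total area. The positions need only be approximate, so random inputs can occupy them.

\begin{lemma}\label{lem:layout}
Let $1\le L\le A$, $a=10A$ and $M=a^42^L$. Define points of $[-M,M]^2$ by
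\begin{gather*}
o=(0,-M),\qquad H_\emptyset=(0,0),\\
R_{\omega1}=H_\omega+(a,a^2),\qquad R_{\omega2}=H_\omega+(a^2,a),\qquad H_{\omega i}=R_{\omega i}+M2^{-|\omega|-1}\ve_i .
\end{gather*}
Move each point by at most $1/2$ in each coordinate. In the resulting set, every hub and relay is linked to its parent. The shapes are $(1,2M)$ for $H_\emptyset$, $(2a,2a^2)$ for $R_{\omega1}$, and $(2M2^{-l},1)$ for a hub $H_{\omega1}$ of level $l$. For words ending in $2$ the entries are interchanged. In particular, $b_1b_2\le2M2^{-l}$ at level $l$.
\end{lemma}

\begin{proof}
The conditions on the parents are immediate. For the other points we compute differences before the move, which changes them by at most $1$.

Let $n_\omega=\sum_{j\le|\omega|}2^{L-j}\ve_{\omega_j}$. The points $H_\omega,R_{\omega1},R_{\omega2}$ lie in $a^4n_\omega+[0,a^3]^2$. The binary digits of $n_\omega(i)$ record the positions of the letter $i$, so $n_\omega$ determines $\omega$.

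The relay $R_{\omega1}$ differs from $R_{\omega2}$ by $a^2-a>2Aa+1$ in the first coordinate. It differs from each remaining point except $H_\omega$ by at least $a^4-a^3>2Aa^2+1$ in some coordinate. So it is linked to $H_\omega$.

All coordinates are multiples of $a>A+1$. For a hub $H_{\omega1}$ it therefore suffices to show that only $R_{\omega1}$ shares its second coordinate. The outlet does not. Write $\omega1=\bar\omega1^{j_0}$, where $j_0\ge1$ and $\bar\omega$ is empty or ends in $2$. The words $\omega'$ with $n_{\omega'}(2)=n_{\omega1}(2)$ are the words $\bar\omega1^j$. Relative to $H_{\bar\omega}$, the second coordinates of $H_{\bar\omega1^j}$, $R_{\bar\omega1^j1}$ and $R_{\bar\omega1^j2}$ are $ja^2$, $(j+1)a^2$ and $ja^2+a$. Only $H_{\omega1}$ and $R_{\omega1}$ give $j_0a^2$.

The same argument applies to words ending in $2$. Finally, $H_\emptyset$ and $o$ are the only points with first coordinate $0$.
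\end{proof}

The exponent $2s/(4s+d)$ can now be anticipated. A cube of side $h$ holds about $Nh^d$ inputs. Ignoring logarithms, a tree with $n$ vertices reduces the variance to $1/n$, while its atoms occupy a fraction $n/(Nh^d)$ of the cube. The best total is $(Nh^d)^{-1/2}$, which equals the squared bias $h^{2s}$ at $h=N^{-1/(4s+d)}$. The next section proves this rate and its optimality.

\section{Approximation Analysis}\label{sec:analysis}

The analysis has three parts.
\begin{itemize}
\item In each small cube, a few atoms approximate the target and are negligible outside the cube.
\item A tree attached to each of these atoms replaces one noisy label by a local average.
\item For the lower bound, the number of atoms that are not very small controls both the variance and the number of labels that the estimator can use.
\end{itemize}

\subsection{Assumptions and Main Results}

\begin{assumption}\label{ass:main}
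The density of $\rho_X$ and the noise variance $\sigma^2(\cdot)$ take values in $[1/c_0,c_0]$ on $\X$, for some $c_0\ge1$.
\end{assumption}

This assumption is in force from now on. For $s>0$, let $\F_s$ be the unit H\"older ball on $\X$. Its members have derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $1$, and those of top order are H\"older with exponent $s+1-\lceil s\rceil$ and constant $1$. Constants $c,C>0$ depend only on $d$, $s$ and $c_0$, and may change from line to line. Probabilities refer to the inputs.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $s>0$. For $N\ge C$ there are label-free bandwidths $\Theta$ such that, with probability at least $1-C/N$, the matrix $\vK_\Theta$ is invertible, $\|\vK_\Theta^{-1}\|\le N^C$, and
\[
\sup_{f\in\F_s}\Risk(\Theta,f)\le(\log N)^C\,N^{-\frac{2s}{4s+d}} .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $s>0$ and $N\ge C$. With probability at least $1-C/N$, the following statements hold simultaneously for all $\Lambda\ge\log N$ and all $\Theta$ with $\|\vK_\Theta^{-1}\|\le e^\Lambda$.
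\begin{enumerate}
\item[(a)] $\displaystyle\sup_{f\in\F_s}\Risk(\Theta,f)\ge\Lambda^{-C}N^{-\frac{2s}{4s+d}}$.
\item[(b)] If $f$ is bounded, $\|f\|>0$ and $N\ge N_0(f)$, then $\Risk(\Theta,f)\ge\Lambda^{-C}N^{-1/2}$.
\end{enumerate}
\end{theorem}

Since $1\le\|\vK_\Theta\|\le N$, the two theorems identify the optimal exponent for $d\ge2$ among matrices of condition number at most $\exp(N^{o(1)})$. It is strictly smaller than the minimax exponent $2s/(2s+d)$ of \citet{stone1982}.

To compare with \citet{he2024}, let $\Omega\subset(0,\infty)$ be a compact interval. For $\tau\in\Omega$, let $\mathcal K_\tau(x,u)=e^{-\tau\|x-u\|^2}$, and let $\tilde{\mathcal H}_\tau$ be the reproducing kernel Hilbert space of the kernel $\int\mathcal K_\tau(x,u)\mathcal K_\tau(x',u)\,d\rho_X(u)$. Their Assumption~2 is that, for some $\beta\in(0,1]$ and all $\gamma>0$,
\begin{equation}\label{eq:he}
\inf_{\tau\in\Omega}\ \inf_{f\in\tilde{\mathcal H}_\tau}\Big\{\|f-f_\rho\|^2_{L^2(\rho_X)}+\gamma\|f\|_{\tilde{\mathcal H}_\tau}\Big\}\le c_\beta\gamma^\beta .
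\end{equation}

\begin{corollary}\label{cor:smooth}
Let $d\ge2$ and $\xi>0$. Suppose that $f_\rho\ne0$ belongs to $C^\infty(\X)$ or satisfies \eqref{eq:he}. With probability tending to one, the infimum of $\Risk(\Theta,f_\rho)$ over all $\Theta$ with $\|\vK_\Theta^{-1}\|\le\exp(\log^2N)$ lies between $N^{-1/2-\xi}$ and $N^{-1/2+\xi}$. The upper bound is attained by label-free bandwidths that do not depend on $f_\rho$.
\end{corollary}

The proof is in Appendix~\ref{app:smooth}. The rate $N^{-\beta/4+\xi}$ of \citet{he2024} is stated for the $L^2$ error and derived for the excess risk. Our exponents for these two quantities are $1/4$ and $1/2$, for every $\beta$. The settings are not identical. We need Assumption~\ref{ass:main}, we average over the noise, and the bandwidths of our estimator grow with $N$.

Coordinatewise bandwidths are used to obtain the rate, but consistency does not require them.

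\begin{theorem}\label{thm:scalar}
Let $d\ge1$ and $s>0$. There are label-free bandwidths, each a multiple of $(1,\dots,1)$, such that $\sup_{f\in\F_s}\Risk(\Theta,f)\to0$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:scalar}.

\subsection{Framework of Convergence Analysis}

Replacing $\rho_X$ by Lebesgue measure and $\sigma^2$ by $1$ in \eqref{eq:risk} changes the risk by at most a factor $c_0^2$. We make this replacement, and we assume that $N$ is large. The randomness of the inputs enters through one lemma, proved in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
With probability at least $1-C/N$, the following statements hold.
\begin{enumerate}
\item[(D1)] Every box in $\X$ of volume at least $A^2/N$ contains an input.
\item[(D2)] Every box $B\subset\X$ contains at most $C(N|B|+A)$ inputs.
\item[(D3)] Any two inputs are at distance at least $N^{-3}$.
\item[(D4)] Join $i$ and $j$ if $\prod_k|x_i(k)-x_j(k)|\le1/(N\log^{d+1}N)$. Every component of this graph has at most $A$ vertices.
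\end{enumerate}
\end{lemma}

We work on this event for the rest of the section. A polynomial of degree $D$ means one of degree at most $D$ in each variable. For such a polynomial $P$ and a box $B$ with side lengths $b_k$, the classical inequalities of Markov and Nikolskii state that
\begin{equation}\label{eq:poly}
\|\partial_kP\|_{L^\infty(B)}\le\frac{2D^2}{b_k}\|P\|_{L^\infty(B)},\qquad
\|P\|^2_{L^\infty(B)}\le\frac{(D+1)^{2d}}{|B|}\|P\|^2_{L^2(B)} .
\end{equation}

\begin{lemma}\label{lem:taylor}
If $\theta(k)b_k\le1$ for all $k$, then an atom with bandwidth $\theta$ and any center is uniformly within $C2^{-D}$ of a polynomial of degree $D$ on $B$.
\end{lemma}

\begin{proof}
The $k$-th factor of the atom has modulus at most $e$ on the complex disc of radius $b_k$ about the midpoint of the $k$-th side. By Cauchy's estimate, its Taylor polynomial has error at most $e2^{-D}$ on that side. Multiply the $d$ polynomials.
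\end{proof}

The next lemma keeps different parts of the construction apart.

\begin{lemma}\label{lem:intervals}
Consider finitely many intervals. Suppose that each conflicts with at most $\Delta$ others and has at most $\Delta$ forbidden points. One can choose in each an open subinterval, shorter by the factor $3\Delta+1$, which avoids its forbidden points and is disjoint from the subintervals chosen for conflicting intervals.
\end{lemma}

\begin{proof}
Treat the intervals in order of increasing length. Cut the current one into $3\Delta+1$ equal open pieces. Each earlier choice meets at most two pieces, and each forbidden point lies in at most one. A piece remains available.
\end{proof}

For the upper bound, put
\begin{equation}\label{eq:params}
h=\lceil N^{1/(4s+d)}\rceil^{-1},\qquad t=A(Nh^d)^{-1/2},\qquad\nu_0=A^{C_1}t,
\end{equation}
where $C_1$ is a large constant. Then $h^{2s}\le t\le CAN^{-2s/(4s+d)}$, and (D1) applies to boxes of volume $t^2h^d$. We write $u\lesssim v$ if $u\le A^Cv$ with $C$ \emph{independent of $C_1$}. This convention lets us choose $C_1$ last.

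Partition $\X$ into cubes of side $h$, called \emph{cells}. Two cells, possibly equal, are \emph{neighbors} if their distance in the maximum norm is at most $Ah$. Each cell has $\lesssim1$ neighbors. For $x$ in a cell $Q$, let $h\delta_k(x)$ be the distance from $x(k)$ to the endpoints of the $k$-th side of $Q$. Define
\[
\nu(x)=\max\Big\{\prod_k\delta_k(x),\ \nu_0\Big\},\qquad\|F\|_Q=\sup_{x\in Q}\nu(x)^{1/2}|F(x)| .
\]
Since $\nu\ge\prod_k\max\{\delta_k,\nu_0\}$, we have $\int_Q\nu^{-1}\lesssim h^d$. Hence
\begin{equation}\label{eq:L2}
\|F\|^2_{L^2(Q)}\lesssim h^d\|F\|_Q^2 .
\end{equation}

\subsection{Approximation Error Estimation via Local Spaces}

\begin{lemma}\label{lem:local}
Let $C_1$ be large enough. In each cell $Q$ one can choose inputs $\zeta_1,\dots,\zeta_m$, called anchors, bandwidths for them, and points $z_1,\dots,z_m\in Q$, with $1\le m\lesssim1$, such that the following hold. Here $V_Q$ is the span of the atoms of these anchors, and $\nu_j=\nu(z_j)$.
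\begin{enumerate}
\item[(a)] Distinct anchors in neighboring cells differ by at least $10Ath$ in each of the first two coordinates.
\item[(b)] These atoms are negligible outside $Q$. If $F=\sum_ja_jg_{\zeta_j}$, then $\sum_j|a_j|\le N^2\|F\|_Q$.
\item[(c)] For each $f\in\F_s$ there is $F^\circ\in V_Q$ with $\|f-F^\circ\|_Q^2\lesssim\nu_0$.
\item[(d)] Every $F\in V_Q$ satisfies $\|F\|_Q\le\sum_j\nu_j^{1/2}|F(z_j)|$.
\item[(e)] There are boxes $B_j\subset Q$ with $\nu_jh^d\lesssim|B_j|\le\nu_jh^d$ such that, for $x\in B_j$ and $F\in V_Q$,
\[
\nu(x)\ge2^{-d}\nu_j,\qquad\nu_j^{1/2}|F(x)-F(z_j)|\le\frac{\|F\|_Q}{Am}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $Q=[0,1]^d$, and put $D=A^2$.

\emph{Step 1: a continuous mixture.} Let $\delta(u)=\min\{u,1-u\}$ and $J_l=\{u\in\mathbb R:\delta(u)\ge2^{-l}\}$. Let $T_l$ be convolution with the probability density proportional to $\exp(-A^24^lu^2)$. For a monomial $\phi$ of degree less than $s$, the polynomial $T_l^{-1}\phi$ has bounded coefficients. Put
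\[
\phi_l=T_l(\mathbf 1_{J_l}T_l^{-1}\phi).
\]
Then $\phi_1=0$, and $\phi_l-\phi$ is negligible on $J_{l-1}$. Write $T_{l-1}=T_lT_l'$, where $T_l'$ is the Gaussian convolution with three times the variance of $T_l$. For $l\ge2$,
\[
\phi_l-\phi_{l-1}=T_l\psi_l,\qquad\psi_l=\mathbf 1_{J_l}T_l^{-1}\phi-T_l'(\mathbf 1_{J_{l-1}}T_{l-1}^{-1}\phi).
\]
The function $\psi_l$ is bounded by $C$ and negligible outside $J_l$. It is also negligible on $J_{l-2}$, because $T_l'T_{l-1}^{-1}\phi=T_l^{-1}\phi$. Up to a negligible error we may therefore restrict it to $E_l=\{u:2^{-l}\le\delta(u)\le2^{2-l}\}$.

Let $\mathcal L$ be the set of $\vl\in\{2,3,\dots\}^d$ with $\prod_k2^{-l_k}\ge4^{-d}\nu_0$. It has $\lesssim1$ elements. Take a monomial $\prod_k\phi^k(x(k))$ and a point $x$ with $\prod_k\delta_k(x)\ge\nu_0$. Let $n_k$ be the least integer with $x(k)\in J_{n_k-1}$. Then $2^{-n_k}>\delta_k(x)/4$, so $\mathcal L$ contains every $\vl$ with $2\le l_k\le n_k$ for all $k$. In the sum
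\[
\sum_{\vl\in\mathcal L}\prod_k(\phi^k_{l_k}-\phi^k_{l_k-1})(x(k)),
\]
these terms telescope to $\prod_k\phi^k_{n_k}(x(k))$, and the other terms are negligible. Thus the sum reproduces the monomial at $x$ up to a negligible error.

Apply this to a Taylor polynomial $P$ of $f$ on the cell. Its coefficients are bounded, and $|f-P|\le Ch^s$ on $Q$. We obtain
\[
F_0(x)=\sum_{\vl\in\mathcal L}\int g_{\vl,y}(x)\,d\mu_\vl(y),\qquad
g_{\vl,y}(x)=\exp\Big(-A^2\sum_k4^{l_k}(x(k)-y(k))^2\Big),
\]
where $\mu_\vl$ is a signed measure on $E_\vl=\prod_kE_{l_k}$ of total variation at most $CA^d$. The difference $F_0-P$ is negligible where $\prod_k\delta_k\ge\nu_0$. Elsewhere $\nu=\nu_0$ and $|F_0|\lesssim1$. Hence $\|f-F_0\|_Q^2\lesssim\nu_0$.

\emph{Step 2: moving the centers to inputs.} Tile $E_\vl$ by boxes with sides $2^{-l_k}/A$. Cut each tile into subboxes by dividing every side into $4dD^2$ equal parts. Each cell now has $\lesssim1$ subboxes, whose volumes and side lengths are $\gtrsim\nu_0$.

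Apply Lemma~\ref{lem:intervals} to their first sides, and again to their second sides, letting subboxes in neighboring cells conflict. Keep the middle third of each chosen interval. For large $C_1$, every resulting box has volume at least $t^2$, so we can pick an input in it by (D1). For large $C_1$ these inputs are also separated as in (a). In particular they are distinct. We give the input $y$ picked for $\vl$ the candidate atom $g_{\vl,y}$.

By Markov's inequality, the maximum modulus of a polynomial of degree $D$ on a tile is at most twice its maximum modulus on the inputs picked for that tile. By the Hahn--Banach theorem, the restriction of $\mu_\vl$ to the tile can be replaced by a measure on those inputs that has the same integrals against such polynomials and at most twice the total variation. Lemma~\ref{lem:taylor}, applied to $y\mapsto g_{\vl,y}(x)$, shows that this changes $F_0$ negligibly. We obtain a combination $F_1$ of candidate atoms, with coefficients of $\ell_1$ norm $\lesssim1$, such that $\|f-F_1\|_Q^2\lesssim\nu_0$.

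\emph{Step 3: a well-conditioned subfamily.} Maximize
\[
N^m\,\big|\det[\nu(z_i)^{1/2}g_{\zeta_j}(z_i)]_{i,j\le m}\big|
\]
over $m\ge0$, candidate atoms $g_{\zeta_1},\dots,g_{\zeta_m}$ and points $z_1,\dots,z_m\in Q$. The empty determinant is $1$. One atom evaluated at its center gives a value greater than $1$, so $m\ge1$. Let $\chi_j\in V_Q$ be the Lagrange functions for the points $z_j$, and let $\Pi$ be the corresponding interpolation operator. Maximality has three consequences.

Replacing $z_j$ by another point gives $\|\chi_j\|_Q\le\nu_j^{1/2}$ by Cramer's rule, which proves (d). Deleting a row and a column shows that the inverse matrix has entries of modulus at most $N$, which gives the coefficient bound in (b). Adding a row and a column shows, by the Schur complement formula, that $\|g-\Pi g\|_Q\le1/N$ for each candidate $g$. So $F^\circ=\Pi F_1$ satisfies (c).

\emph{Step 4: local variation.} A candidate $g_{\vl,y}$ is at most $e^{-A^2/4}$ at $x$ unless
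\begin{equation}\label{eq:active}
x\in Q\qquad\text{and}\qquad2^{-l_k-1}\le\delta_k(x)\le2^{3-l_k}\ \text{ for all }k .
\end{equation}
This completes (b). The function $\chi_j$ has coefficients of $\ell_1$ norm at most $N^2$ and equals $1$ at $z_j$. Hence $z_j$ satisfies \eqref{eq:active} for some $\vl\in\mathcal L$, and so $8^{-d}\nu_j\le\prod_k\delta_k(z_j)\le\nu_j$.

Let $B_j'$ be the box centered at $z_j$ with sides $\delta_k(z_j)/(16A)$. On this box $\delta_k\ge\delta_k(z_j)/2$, so $\nu\ge2^{-d}\nu_j$. By \eqref{eq:active}, each atom is either negligible on $B_j'$ or satisfies the hypothesis of Lemma~\ref{lem:taylor} there. By (b), any $F\in V_Q$ with $\|F\|_Q=1$ thus differs negligibly on $B_j'$ from a polynomial of degree $D$, and that polynomial is bounded by $C\nu_j^{-1/2}$. Shrink $B_j'$ about $z_j$ by the factor $A^2D^2m$ to obtain $B_j$. Markov's inequality gives (e).
\end{proof}

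\subsection{Sample Error Estimation via Averaging Trees}

We now place a tree in each box $B_j$ and connect it to the anchor $\zeta_j$.

\begin{lemma}\label{lem:forest}
Let $C_1$ be large enough. Each anchor $\zeta_j$ is the root of a copy of some $\mathcal T_{L_j}$, made of inputs in its cell. These copies are disjoint, and their union $\Pts$ has the following properties.
\begin{enumerate}
\item[(a)] We have $1\le L_j\le A$ and $2^{L_j}\gtrsim\nu_j^{1/2}/t$. The outlet, hubs and relays lie in $B_j$.
\item[(b)] Each vertex other than an anchor is linked to its parent in $\Pts$. Its shape satisfies $\prod_kb_k=th^d$ for a connector or outlet, and $\prod_kb_k\le2^{-l-L_j}\nu_jh^d$ at level $l$.
\item[(c)] The sum of the atoms of all linked vertices is $\lesssim1$ on $\X$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Placement.} For $k=1,2$, apply Lemma~\ref{lem:intervals} to the $k$-th sides of all boxes $B_j$. Boxes in neighboring cells conflict, and the $k$-th coordinates of anchors in neighboring cells are forbidden. Let $I_{j1},I_{j2}$ be the chosen intervals, and let $\tilde B_j\subset B_j$ be the box with these first two sides. Then $|\tilde B_j|\gtrsim\nu_jh^d$, so every side has length $\gtrsim\nu_0h$. For large $C_1$, every side has length at least $100A^2th$.

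Let $L=L_j$ be the largest integer for which $M=a^42^L$ satisfies
\[
|\tilde B_j|/(20AM)^2\ge t^2h^d .
\]
This gives the bounds in (a). Rescale the first two coordinates so that $I_{j1}\times I_{j2}$ becomes $(-10AM,10AM)^2$. By (D1), for each point in Lemma~\ref{lem:layout} there is an input in $\tilde B_j$ whose first two coordinates are within $1/2$ of it. These inputs are the outlet, hubs and relays. Hubs and relays keep their shapes from that lemma, and for $k\ge3$ we let $b_k$ be the $k$-th side length of $B_j$. At level $l$, in the original coordinates,
\[
\prod_kb_k\le2M2^{-l}\,\frac{|\tilde B_j|}{(20AM)^2}\le2^{-l-L}\nu_jh^d .
\]
By (D1) again, choose a connector $r\in Q$ with $|r(1)-\zeta_j(1)|\le th$ and $|r(2)-o(2)|\le th$. Give $r$ the shape $(th,h,\dots,h)$, and give $o$ the shape $(h,th,h,\dots,h)$.

\emph{Links.} The conditions on the parents hold by construction. All entries of all shapes are at most $h$, so points in non-neighboring cells satisfy the separation in Definition~\ref{def:link}.

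For $k=1,2$, define the \emph{anchor zone} of $j$ as the interval of radius $th$ about $\zeta_j(k)$, and its \emph{tree zone} as the middle half of $I_{jk}$. Distinct zones from neighboring cells, on the same axis, are more than $Ath$ apart. This follows from Lemma~\ref{lem:local}(a) and the choice of $I_{jk}$. On the first axis, $\zeta_j$ and $r$ lie in the anchor zone and all other vertices lie in the tree zone. On the second axis, $\zeta_j$ lies in the anchor zone and all other vertices lie in the tree zone.

It follows that all chosen inputs are distinct and that $r$ is linked to $\zeta_j$. In the second coordinate, $o$ is more than $Ath$ from the other zones, and at least $|I_{j2}|/(40A)>Ath$ from its own hubs and relays. So $o$ is linked to $r$. For a hub or relay $p$, the interval of radius $Ab_1$ about $p(1)$ lies in the tree zone, since $M+1+2AM<5AM$. Only its own outlet, hubs and relays remain to be checked, and Lemma~\ref{lem:layout} covers them. This proves (b).

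\emph{Overlap.} Group the linked vertices of a tree by type, level and last letter. There are $O(A)$ groups. The points of a group have a common shape $b$, and any two differ by more than $Ab_k$ in some coordinate $k$. By \eqref{eq:decay}, their atoms sum to at most $C$. At any point, only the $\lesssim1$ trees in neighboring cells contribute more than a negligible amount. This proves (c).
\end{proof}

Let $\vK^0_\Pts$ be the kernel matrix on $\Pts$ with the following negligible entries set to zero. In the column of an anchor we keep only the rows of trees in its cell. In the column of a linked vertex $p$ we keep only the rows $p$ and $p^-$. The system $\vK^0_\Pts\alpha=\vY|_\Pts$ is exactly \eqref{eq:treeeq} on every tree, where $F=F_Q=\sum_j\alpha_{\zeta_j}g_{\zeta_j}\in V_Q$ for trees in $Q$.

\begin{proposition}\label{prop:ideal}
Let $C_1$ be large enough. Then $\vK_\Pts^0$ is invertible and $\|(\vK_\Pts^0)^{-1}\|\le N^C$. If $f_\rho=f\in\F_s$, the solution satisfies
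\[
\mathbb E\|f-F_Q\|_Q^2\lesssim\nu_0\ \text{ for every }Q,\qquad\qquad
\mathbb E\Big\|\sum_{p\ \mathrm{linked}}\alpha_pg_p\Big\|^2\lesssim\nu_0,
\]
where the expectation is over the noise.
\end{proposition}

\begin{proof}
Fix $Q$. Let $W_j$ be the sum of the weights of the $j$-th tree, and let $\ell_j(v)=W_j^{-1}\sum_pw_pv(p)$ be its weighted average. Lemmas~\ref{lem:weights} and \ref{lem:forest}(a) give $\nu_jW_j^{-2}\lesssim t$. Since $t/\nu_0=A^{-C_1}$, we can fix $C_1$ so large that
\begin{equation}\label{eq:outside}
W_j^{-1}(\nu_j/\nu_0)^{1/2}\le\frac1{Am}.
\end{equation}
Split $\ell_j$ into the vertices in $B_j$ and the two remaining vertices. For the former use Lemma~\ref{lem:local}(e) and $\sum_p|w_p|\le CW_j$. For the latter use \eqref{eq:outside} and $|v|\le\nu_0^{-1/2}\|v\|_Q$. Since $\ell_j(1)=1$, we get, for bounded $v$ and for $F\in V_Q$,
\begin{equation}\label{eq:ell}
\nu_j^{1/2}|\ell_j(v)|\le C\|v\|_Q,\qquad
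\nu_j^{1/2}|\ell_j(F)-F(z_j)|\le\frac{C\|F\|_Q}{Am}.
\end{equation}
The second bound and Lemma~\ref{lem:local}(d) give
\begin{equation}\label{eq:stable}
\|F\|_Q\le2\sum_j\nu_j^{1/2}|\ell_j(F)|\qquad(F\in V_Q).
\end{equation}
By \eqref{eq:solved}, the system reduces to the $m$ equations $\ell_j(F_Q)=\ell_j(y)$ in each cell. They have a unique solution by \eqref{eq:stable}. If all labels are bounded by $1$, then $\|F_Q\|_Q\lesssim1$. Lemma~\ref{lem:local}(b) and \eqref{eq:solved} then bound every coefficient by $N^C$. This proves the first assertion.

Take $F^\circ$ from Lemma~\ref{lem:local}(c). We have
\[
\ell_j(F_Q-F^\circ)=\ell_j(f-F^\circ)+\ell_j(\epsilon),\qquad
\nu_j\,\mathbb E\,\ell_j(\epsilon)^2\le CL_j\nu_jW_j^{-2}\lesssim t .
\]
Now \eqref{eq:ell} and \eqref{eq:stable} yield $\mathbb E\|f-F_Q\|_Q^2\lesssim\nu_0$.

It remains to bound the linked atoms. The Cauchy--Schwarz inequality gives $(\sum\alpha_pg_p)^2\le(\sum g_p)(\sum\alpha_p^2g_p)$. By Lemma~\ref{lem:forest}(c) and \eqref{eq:decay},
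\begin{equation}\label{eq:narrow}
\mathbb E\Big\|\sum_p\alpha_pg_p\Big\|^2\lesssim\sum_p\mathbb E\alpha_p^2\ \prod_kb_k(p).
\end{equation}
Let $p$ have level $l$ in tree $j$. Its descendants lie in $B_j$. Insert $y_q-F_Q(q)=\epsilon_q+(f-F_Q)(q)$ into \eqref{eq:solved} and apply Lemma~\ref{lem:weights} to get
\[
\mathbb E\alpha_p^2\lesssim1+2^{L_j}\nu_0/\nu_j .
\]
There are at most $2^{l+1}$ such vertices. By Lemma~\ref{lem:forest}, they contribute $\lesssim h^d(2^{-L_j}\nu_j+\nu_0)\lesssim h^d\nu_0$ to \eqref{eq:narrow}.

For the connector and outlet, use \eqref{eq:treeeq} at $\zeta$ and $r$:
\[
\kappa\alpha_r=y_\zeta-F_Q(\zeta),\qquad\kappa\alpha_o=y_r-F_Q(r)-\alpha_r .
\]
Since $\mathbb E\sup_Q|f-F_Q|^2\lesssim1$, both coefficients have second moment $\lesssim1$. They contribute $\lesssim th^d$. Summing over the levels, the $\lesssim1$ trees per cell and the $h^{-d}$ cells completes the proof.
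\end{proof}

\subsection{Bounding the Risk from Below by Counting Large Atoms}

In this subsection $d\ge1$, and $\Theta$ is arbitrary subject to $\|\vK_\Theta^{-1}\|\le e^\Lambda$, where $\Lambda\ge\log N$. Put $b_{jk}=\min\{1,1/\theta_j(k)\}$. Call the atom $g_j$ \emph{small} if
\[
\prod_kb_{jk}\le\nu_*:=\frac1{N\Lambda^{2d+1}},
\]
and \emph{large} otherwise. Let $m$ now denote the number of large atoms.

\begin{lemma}\label{lem:variance}
We have $\sum_i\|u_i\|^2\ge\Lambda^{-C}m/N$.
\end{lemma}

\begin{proof}
Classify large atoms by the integers $l_k\ge0$ with $2^{-l_k}\le b_{jk}<2^{1-l_k}$. Since $b_{jk}>\nu_*$, there are at most $(C\Lambda)^d$ classes. Take a largest class $J$, and partition $\X$ into boxes $B$ with sides $2^{-l_k}$. Each has volume at least $2^{-d}\nu_*$, so by (D2) it contains at most $\Lambda^CN|B|$ inputs.

Let $F=\sum_{j\in J}a_jg_j$ satisfy $\sum_iF(x_i)^2=1$. Then $\sum_j|a_j|\le\sqrt Ne^\Lambda\le e^{2\Lambda}$. By Lemma~\ref{lem:taylor}, on each $B$ the function $F$ is within $\eta=Ce^{2\Lambda}2^{-\Lambda^2}$ of a polynomial of degree $\lceil\Lambda^2\rceil$. Nikolskii's inequality gives
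\[
\|F\|^2_{L^\infty(B)}\le\Lambda^C\big(|B|^{-1}\|F\|^2_{L^2(B)}+\eta^2\big).
\]
Summing over the inputs yields $1\le\Lambda^CN(\|F\|^2+\eta^2)$. Since $\Lambda^CN\eta^2\le1/2$, we obtain $\|F\|^2\ge\Lambda^{-C}/N$.

The map $y\mapsto\sum_iy_iu_i$ sends $(F(x_i))_i$ to $F$. We have thus bounded it from below on a subspace of dimension $|J|$. Its squared Hilbert--Schmidt norm $\sum_i\|u_i\|^2$ is therefore at least $|J|\Lambda^{-C}/N$.
\end{proof}

\begin{lemma}\label{lem:few}
There are a set $S$ of at most $Am$ indices and a set $U\subset\X$ with $|U|\le C/\Lambda$, such that $|u_i(x)|\le N^{-3}$ whenever $i\notin S$ and $x\in\X\setminus U$.
\end{lemma}

\begin{proof}
Let $U_j=\{x\in\X:|x(k)-x_j(k)|\le\Lambda b_{jk}\text{ for all }k\}$. On $\X\setminus U_j$ we have $g_j\le e^{-\Lambda^2}$. Let $U$ be the union of the $U_j$ over the small atoms. Then $|U|\le N(2\Lambda)^d\nu_*\le C/\Lambda$.

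Let $S$ be the union of the components in (D4) that contain the index of a large atom. If $j\notin S$, then $g_j$ is small, and every other input in $U_j$ is joined to $j$. Hence $g_j(x_i)\le e^{-\Lambda^2}$ for $i\in S$ and $j\notin S$.

Setting these entries of $\vK_\Theta$ to zero gives a block triangular matrix. By the Neumann series it is invertible, and its inverse is within $2Ne^{2\Lambda-\Lambda^2}$ of $\vK_\Theta^{-1}$. That inverse has the same zero block. Therefore $|[\vK_\Theta^{-1}]_{ji}|\le2Ne^{2\Lambda-\Lambda^2}$ for $j\in S$ and $i\notin S$.

Now let $i\notin S$ and $x\notin U$, and consider $u_i(x)=\sum_j[\vK_\Theta^{-1}]_{ji}g_j(x)$. The terms with $j\in S$ obey the bound just proved. The other terms are at most $e^{\Lambda-\Lambda^2}$ in modulus. Since $N\le e^\Lambda$, the claim follows.
\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
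The inputs in $\Pts$ already have bandwidths. Give every other input the bandwidth $N^{C_2}(1,\dots,1)$, with $C_2\ge4$. By (D3), its atom is negligible at all other inputs. No label has been used in any of these choices.

Form $\vK^0$ from $\vK_\Theta$ by replacing the block on $\Pts$ with $\vK_\Pts^0$, and the columns outside $\Pts$ with the corresponding unit vectors. This matrix is block triangular. Proposition~\ref{prop:ideal} gives $\|(\vK^0)^{-1}\|\le N^C$, with $C$ independent of $C_2$. Since $\|\vK_\Theta-\vK^0\|$ is negligible, $\vK_\Theta$ is invertible and $\|\vK_\Theta^{-1}-(\vK^0)^{-1}\|$ is negligible.

Let $\alpha=(\vK^0)^{-1}\vY$, and write
\[
f_{\mathcal Z,\Theta}-f=\sum_Q\mathbf 1_Q\,(F_Q-f)+\sum_{p\ \mathrm{linked}}\alpha_pg_p+E .
\]
The remainder $E$ has three sources: the difference between the two inverses, the anchor atoms outside their cells, and the atoms of inputs outside $\Pts$. The first two contribute a negligible multiple of $\|\vY\|$ to $\|E\|$. The third contributes at most $N^{C-C_2d/2}\|\vY\|$. Since $\mathbb E\|\vY\|^2\le2N$, a large $C_2$ gives $\mathbb E\|E\|^2\le1/N$.

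By Proposition~\ref{prop:ideal} and \eqref{eq:L2}, $\Risk(\Theta,f)\lesssim\nu_0$ uniformly over $\F_s$. The theorem follows from \eqref{eq:params}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S$ and $U$ from Lemma~\ref{lem:few}. For a cube $Q\subset\X$ and a bounded function $f$, put
\[
\Risk_Q(f)=\|I_\Theta f-f\|^2_{L^2(Q)}+\sum_i\|u_i\|^2_{L^2(Q)} .
\]
Write $f=(f-I_\Theta f)+\sum_{i\in S}f(x_i)u_i+\sum_{i\notin S}f(x_i)u_i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:locallower}
\|f\|_{L^2(Q\setminus U)}\le\Risk_Q(f)^{1/2}\Big(1+\Big(\sum_{i\in S}f(x_i)^2\Big)^{1/2}\Big)+N^{-2}|Q|^{1/2}\sup|f| .
\end{equation}

For (b), take $Q=\X$. For $N\ge N_0(f)$ the left side is at least $\|f\|/2$, so $\Risk(\Theta,f)\ge c_f/(1+Am)$ with $c_f>0$. Use this bound if $m\le\sqrt N$, and Lemma~\ref{lem:variance} otherwise. Enlarging $N_0(f)$ absorbs $c_f$ into $\Lambda^{-C}$.

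For (a), partition $\X$ into cubes $Q=x_Q+[0,h]^d$, now with $1/h=\lceil(1+|S|)^{1/(2s+d)}\rceil$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)^d$, and put $\varphi_Q(x)=h^s\varphi((x-x_Q)/h)$. If $\varphi$ is small enough, every sum $\sum_Q\pm\varphi_Q$ lies in $\F_s$. Averaging over independent signs gives
\[
\sup_{f\in\F_s}\Risk(\Theta,f)\ge\sum_Q\Risk_Q(\varphi_Q).
\]
At least half of the cubes satisfy $|U\cap Q|\le4|U|h^d$ and have at most $4|S|h^d$ inputs from $S$ in their interior. For these cubes,
\[
\|\varphi_Q\|_{L^2(Q\setminus U)}\ge ch^{s+d/2},\qquad\sum_{i\in S}\varphi_Q(x_i)^2\le C|S|h^{2s+d}\le C .
\]
By \eqref{eq:locallower} they have $\Risk_Q(\varphi_Q)\ge ch^{2s+d}$. Together with Lemma~\ref{lem:variance}, this yields
\[
\sup_{f\in\F_s}\Risk(\Theta,f)\ge\Lambda^{-C}\max\Big\{(1+m)^{-\frac{2s}{2s+d}},\ \frac mN\Big\}.
\]
Comparing $m$ with $N^{(2s+d)/(4s+d)}$ proves (a).
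\end{proof}

The last proof uses only (D2) and (D4), and both pass to subsets of the inputs. So Theorem~\ref{thm:lower} also holds when the support data are any subset chosen without labels.

\section{Related Works}\label{sec:related}

\textbf{Kernel ridgeless regression in fixed dimension.}
\citet{rakhlin2019} proved inconsistency for the Laplace kernel, \citet{buchholz2022} for a range of Sobolev kernels, and \citet{beaglehole2023} for a class of translation-invariant kernels. \citet{medvedev2024} reach the same conclusion for the Gaussian kernel with any global bandwidth, under a Gaussian universality ansatz. \citet{holzmuller2021} bounds the variance from below for a fixed feature map with as many features as observations. These results do not cover one bandwidth per input. Theorem~\ref{thm:scalar} shows that they cannot be extended to that case, even when the bandwidths ignore the labels.

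\textbf{Consistent interpolation.}
Local smoothers with singular weights can interpolate at the minimax rate \citep{belkin2019,chhor2022}. The closest positive result for kernel interpolation is due to \citet{haas2023}, who attain the minimax rate up to logarithms by adding a narrow spike to a smooth kernel. Each of their basis functions has two scales, and the kernel matrix imitates that of ridge regression. Their rate is faster than ours. In the LAB model each basis function is a single Gaussian, and Theorem~\ref{thm:lower} measures the cost of that restriction. Our treatment of unused inputs is their spike idea. The averaging trees appear to be new.

\textbf{RBF kernels with diverse bandwidths.}
Center-dependent shape parameters have long been used for noiseless interpolation \citep{kansa1992,fornberg2007}. \citet{hangelbroek2010} develop multiscale approximation by Gaussians with free centers and widths. The LAB kernel and its training algorithm are due to \citet{he2023,he2024}. The rate in the latter paper concerns a penalized estimator. We know of no earlier consistency theorem or sharp rate for the LAB interpolant of all the noisy data.

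\textbf{Techniques.}
Lemma~\ref{lem:layout} adapts the horizontal--vertical drawing of a binary tree \citep{crescenzi1992}. Our links are a strengthened form of the edges of box-Delaunay graphs, which \citet{chen2009} and \citet{jin2025} study on random points. Lemma~\ref{lem:local} uses norming sets \citep{jetter1999} and the maximal-volume principle behind Fekete points and cross approximation \citep{goreinov2001}. Appendix~\ref{app:scalar} uses Gaussian quasi-interpolation as in \citet{mazya1996}. The random bumps in the lower bound are the standard device of nonparametric estimation.

\section{Conclusion}\label{sec:conclusion}

Ridgeless regression with LAB RBF kernels can overfit benignly in every fixed dimension, with no training of the bandwidths and no sparsity. For $d\ge2$, and among kernel matrices of condition number at most $\exp(N^{o(1)})$, the best exponent is $2s/(4s+d)$ on H\"older balls and $1/2$ for each nonzero smooth target. Any polynomial improvement must use the labels to choose the kernel, or must use an extremely ill-conditioned matrix.

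Two questions remain open. We have not removed the conditioning hypothesis from Theorem~\ref{thm:lower}. We also have not determined the best rate for scalar bandwidths, which includes the case $d=1$. The construction carries large logarithmic factors, so it describes the capability of the model and is not proposed as a practical algorithm.

\appendix

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

There are at most $(N^2+1)^{2d}$ boxes in $\X$ with corners in $N^{-2}\mathbb Z^d$. Every box lies between two of them, the inner one possibly empty, whose volumes differ from its own by at most $2dN^{-2}$. A fixed box of volume at least $A^2/(2N)$ has no input with probability at most $\exp(-A^2/(2c_0))$. A binomial variable with mean $\mu$ exceeds $u\ge6\mu$ with probability at most $2^{-u}$. Union bounds give (D1) and (D2). A union bound over pairs gives (D3).

For (D4), let $u=1/(N\log^{d+1}N)$. If $v\in[0,1]^d$ and $\prod_kv_k\le u$, then $\prod_k\max\{v_k,u\}\le u$. The set of such $v$ therefore has volume at most
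\[
u\int_{[0,1]^d}\frac{dv}{\prod_k\max\{v_k,u\}}=u\big(1+\log(1/u)\big)^d .
\]
So, given $x_i$, the probability that $j$ is joined to $i$ is at most $q=C/(N\log N)$. By removing leaves one at a time, a given tree on $A$ indices is present with probability at most $q^{A-1}$. By Cayley's formula, a component with at least $A$ vertices exists with probability at most
\[
\binom NAA^{A-2}q^{A-1}\le eN(eNq)^{A-1},
\]
which is negligible. \qed

\section{Proof of Corollary~\ref{cor:smooth}}\label{app:smooth}

We first show that \eqref{eq:he} implies smoothness. Here constants may depend on $\Omega$ and $c_\beta$. Taking $\gamma=2^{-n}$ gives $\tau_n\in\Omega$ and a function
\[
f_n=\int\mathcal K_{\tau_n}(\cdot,u)\,v_n(u)\,d\rho_X(u),\qquad
\|v_n\|_{L^2(\rho_X)}\le C2^n,\qquad\|f_n-f_\rho\|\le C2^{-n\beta/2}.
\]
The entire functions $\mathcal K_\tau(\cdot,u)$ are bounded on any fixed polydisc, uniformly in $\tau\in\Omega$ and $u\in\X$. Their Taylor polynomials of degree $n$ thus have error at most $C4^{-n}$ on $\X$. We obtain polynomials $P_n$ of degree $n$ with $\|P_n-f_\rho\|\le C2^{-n\beta/2}$. By \eqref{eq:poly}, the series $\sum_n(P_{n+1}-P_n)$ converges in every $C^r(\X)$. Hence $f_\rho$ agrees almost everywhere with a smooth function.

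A smooth function is a multiple of a member of $\F_s$ for every $s$. Choose $s$ with $2s/(4s+d)>1/2-\xi$, and apply Theorems~\ref{thm:upper} and \ref{thm:lower}(b). \qed

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

All bandwidths in this proof are scalar.

\emph{Step 1: an averaging cluster.} Given $\varepsilon'>0$, we construct distinct points $p_0=0,p_1,\dots,p_n$ and atoms $g_1,\dots,g_n$ centered at $p_1,\dots,p_n$ with two properties. The matrix $G=[g_j(p_i)]_{1\le i,j\le n}$ is invertible. The weights defined by $w_0=1$ and $\sum_{i=0}^nw_ig_j(p_i)=0$ for all $j$ satisfy
\begin{equation}\label{eq:cluster}
\sum_iw_i^2\le\varepsilon'\Big(\sum_iw_i\Big)^2 .
\end{equation}

Start with the points $(\tau-1)\ve_1$, $\tau\ve_1$ and $(\tau+1)\ve_1$, where $\tau>1$. Give each outer point $p$ the atom $(3/4)^{\|x-p\|^2}$, and give the middle point $p$ the atom $(4/5)^{\|x-p\|^2}$. Their kernel matrix is
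\[
G_0=\begin{pmatrix}1&4/5&81/256\\3/4&1&3/4\\81/256&4/5&1\end{pmatrix}.
\]
It is invertible, and the middle entry of $G_0^{-1}\mathbf 1$ is $-235/149$. As $\tau\to\infty$, the vector of values of the three atoms at the origin is $b=(4/5)^{\tau^2}\big((0,1,0)^\top+o(1)\big)$. Put $v=-G_0^{-\top}b$. For large $\tau$,
\[
\eta:=\mathbf 1^\top v=\Big(\frac{235}{149}+o(1)\Big)(4/5)^{\tau^2}>0,\qquad\|v\|^2\le C\eta^2 .
\]

Take $r$ copies of this triple and its atoms, dilated about the origin by $\lambda,\lambda^2,\dots,\lambda^r$. As $\lambda\to\infty$, the atoms of a copy tend to $0$ at the points of later copies, and to $b$ at the points of earlier copies. So $G$ tends to an invertible block triangular matrix. In the limit, the weights of a copy equal $v$ times the sum of all earlier weights, including $w_0$. The $i$-th copy therefore has limiting weights $(1+\eta)^{i-1}v$, and
\[
\lim_{\lambda\to\infty}\frac{\sum_iw_i^2}{(\sum_iw_i)^2}\le(1+\eta)^{-2r}+C\eta .
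\]
Choosing $\tau$, then $r$, then $\lambda$ large gives \eqref{eq:cluster}.

\emph{Step 2: interpolation on a grid.} Partition $\X$ into cubes of side $h$, with midpoints $z_j$. Let $J$ be interpolation at these points by the atoms $\tilde g_j=\exp(-\|\cdot-z_j\|^2/(\varrho h)^2)$. Its kernel matrix is a principal submatrix of a Toeplitz operator on $\mathbb Z^d$ whose symbol is positive by Poisson summation. Its eigenvalues are thus at least some $c_\varrho>0$. Also $\|\sum_ja_j\tilde g_j\|^2\le C_\varrho h^d\|a\|^2$. Hence
\begin{equation}\label{eq:grid}
\|Jy\|^2\le C_\varrho h^d\|y\|^2 .
\end{equation}

Let $\Phi(u)=\sum_{k\in\mathbb Z^d}e^{-\|u-k\|^2/\varrho^2}$. For $f\in\F_s$, put $F=\Phi(0)^{-1}\sum_jf(z_j)\tilde g_j$. These functions are uniformly bounded. As $h\to0$,
\[
F(x)-f(x)\,\frac{\Phi((x-z_1)/h)}{\Phi(0)}\to0,
\]
uniformly over $f\in\F_s$ and over $x$ at distance at least $\sqrt h$ from the boundary. The ratio equals $1$ at grid points. So \eqref{eq:grid} gives $\|Jf-F\|=\|J(f-F)\|\to0$. By Poisson summation, $\Phi/\Phi(0)\to1$ uniformly as $\varrho\to\infty$. Given $\varepsilon>0$, we can therefore fix $\varrho$ and then $h$ so that $\sup_{f\in\F_s}\|Jf-f\|^2<\varepsilon$.

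\emph{Step 3: assembly.} Choose the cluster of Step~1 with $\varepsilon'\|J\|_{\mathrm{HS}}^2<\varepsilon$. Place a copy of it, contracted by a factor $\delta$, with its origin at each $z_j$. The point $z_j$ keeps the atom $\tilde g_j$.

As $\delta\to0$, the grid atoms become constant on each cluster, and the cluster atoms vanish on all other clusters. In the limiting system, the combination of grid atoms takes the value $\sum_iw_iy_i/\sum_iw_i$ at $z_j$, where the sums run over that cluster. The matrix $G$ then determines the remaining coefficients. So the limiting matrix is invertible. The cluster atoms tend to zero in $L^2$. By equicontinuity of $\F_s$, the worst-case risk has upper limit at most
\[
\sup_{f\in\F_s}\|Jf-f\|^2+\varepsilon'\|J\|_{\mathrm{HS}}^2<2\varepsilon .
\]

Fix $\delta$ for which the worst-case risk is below $2\varepsilon$. This strict bound survives small movements of the finitely many centers. With probability tending to one, distinct inputs lie close enough to all of them. Use those inputs as the centers, and let the bandwidths of all other inputs tend to infinity. The full kernel matrix tends to an invertible block triangular matrix, and the added atoms tend to zero in $L^2$. The bound therefore holds for sufficiently large finite bandwidths.

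We have shown that the infimum of $\sup_{f\in\F_s}\Risk(\Theta,f)$ over scalar bandwidths tends to zero in probability. This quantity depends only on the inputs. Choosing $\Theta$ within $1/N$ of the infimum proves the theorem. \qed

\end{document}
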